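# Expansive Non-Elitist Evolution Strategies Are Never Globally Convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies (ES's) with weighted recombination have been equipped with sufficient decrease tests in order to prove convergence to stationary points. We show that, within a broad class, no choice of the adaptation rules can replace such a safeguard. We call a non-elitist, rank-based, Gaussian ES with fixed population size *expansive* if it has two properties. Each covariance matrix dominates a fixed multiple of the previous one and of the outer product of the last step. On linear functions the covariance grows geometrically, uniformly in the initial state. The updates are otherwise arbitrary, and no bound is placed on condition numbers.

We construct one $C^\infty$ function on the plane, with Lipschitz gradient, compact sublevel sets and a unique stationary point, on which every expansive ES fails. From every initial state, with probability one, the gradient stays bounded away from zero over all the points ever sampled. Each expansive ES fails in the same way on a function with Lipschitz gradient that satisfies the Polyak–Łojasiewicz inequality. Both results hold in higher dimensions for the same functions of two coordinates.

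We also prove that CMA-ES, with positive weights and its default parameters, is expansive in dimension two and in all sufficiently large dimensions.

**Keywords:** Evolution strategy, global convergence, non-elitist selection, impossibility theorem, covariance matrix adaptation (CMA).

## 1 Introduction

Evolution strategies (ES's) are among the most used methods for minimizing a function $f$ without derivatives. A $(\mu/\mu_W,\lambda)$–ES draws $\lambda$ offspring from a Gaussian distribution, ranks them, and moves to a weighted mean of the best $\mu$. It is *non-elitist*: points of different generations are never compared. Most of the design effort goes into the rules that adapt the distribution, the best known being those of CMA-ES [8]. Nonlinear optimization asks first of any method that it be globally convergent, and we adopt a weak form of this requirement.

> A randomized method is globally convergent on a class of functions if, for each function and each starting point, the gradient almost surely tends to zero along some subsequence of the generated points. (1)

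Diouane, Gratton, and Vicente [4] observed that no result of this kind was available for the $(\mu/\mu_W,\lambda)$–ES. They added a sufficient decrease test between generations and proved stationarity of limit points under a density assumption on the directions. This raises the question of whether such a change is needed, or whether good adaptation rules could achieve (1) by themselves.

The known positive results leave room for the second possibility. Step-size rules are designed to grow on linear functions [3], so that the search cannot stall where the gradient is nonzero. For the elitist $(1+1)$–ES, a rule of this type gives global convergence [7], and in fact He [10] obtains (1) for all functions that are bounded below and have a Lipschitz gradient. For ES's with recombination, growth on linear functions is the main hypothesis of the analysis on scaling-invariant functions [17] and of the local convergence theory [6]. CMA-ES has been analyzed on ellipsoidal functions [5].

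The negative results for related randomized methods that we know of concern particular rules. They rely on local minimizers [16], on nonsmooth or degenerate points [7], or on a step size that shrinks too readily [12].

The goal of this paper is to answer the question for a whole class of rules at once. For the *expansive* ES's of Definition 2.1, we prove the following (Theorem 4.1).

- One smooth unimodal function on the plane, with Lipschitz gradient, defeats all of them, almost surely and from every initial state. Even the best point ever sampled stays away from the minimizer.
- Each of them is defeated by a function with Lipschitz gradient that satisfies the Polyak–Łojasiewicz (PL) inequality $\|\nabla f\|^2\ge c\,(f-\min f)$ with $c>0$. On such functions gradient descent and the $(1+1)$–ES [10] converge linearly.

The class contains the default CMA-ES in dimension two and in large dimensions (Theorem 5.1). For that method the second function plays a role like that of McKinnon's example [15] for the Nelder–Mead method, although ours is not convex.

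Our functions consist of nested basins, each drained into the next by a long, thin, curved gorge. The ES almost always loses the gorge before reaching its end. It then finds itself on a linear slope, where its steps grow until it is thrown out of the basin. Long paths are a classical source of hard unimodal problems [11], and non-elitist selection is known to cross cliffs and to lose good points [13, 14]. As in [6], we couple the run with a run on a model function and use Gaussian anti-concentration.

The main difficulty is that a very thin Gaussian perceives curvature at every scale, so it might creep along the gorge without ever seeing a linear function. We prevent this with *gates*, which are cuts across the gorge near which all level curves are exactly straight.

Section 2 defines the class of ES's and Section 3 constructs the functions. Non-convergence is proved in Section 4, and CMA-ES is treated in Section 5. Section 6 discusses the limits of the results.

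## 2 A Class of Expansive Evolution Strategies

The state $\theta_k$ of an ES lies in an arbitrary measurable space, and may contain evolution paths, a clock, or the whole history. It determines a mean $x_k\in\mathbb R^n$, with $n\ge2$, a positive definite matrix $\Sigma_k$, and weights $\omega_k^1,\dots,\omega_k^\mu\ge0$ that sum to one.

**Algorithm 2.1 A Class of Non-Elitist ES's**

**Initialization:** Fix integers $1\le\mu\le\lambda$ and a state $\theta_0$.

**For $k=0,1,\dots$:**

1. **Offspring Generation:** Set $y_{k+1}^i=x_k+\Sigma_k^{1/2}z_k^i$, $i=1,\dots,\lambda$, with independent $z_k^i\sim\mathcal N(0,I)$.
2. **Parent Selection:** Sort the offspring by increasing value of $f$, breaking ties by index, and write $\tilde y_{k+1}^i$, $\tilde z_k^i$ for the sorted vectors. Set $x_{k+1}=\sum_{i=1}^\mu\omega_k^i\tilde y_{k+1}^i$.
3. **Updates:** Compute a state $\theta_{k+1}$ with mean $x_{k+1}$, as a measurable function of $\theta_k,\tilde z_k^1,\dots,\tilde z_k^\lambda$.

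Let $\mathcal F_k$ be generated by the samples of the iterations before $k$. Write $\Delta_k=x_{k+1}-x_k$ and $s_k(g)=(g^\top\Sigma_kg)^{1/2}$.

**Definition 2.1** *The ES is expansive if there are $a,\gamma\in(0,1]$, $q_0<1$, and an integer $T\ge1$ such that:*

**(H1)** *For every state, every ordered sample, and every $g$,*
$$s_{k+1}(g)\ge a\max\{s_k(g),\,|g^\top\Delta_k|\}.$$

**(H2)** *For every initial state, every nonconstant linear objective, and every $g\ne0$,*
$$\mathbb E\big[(s_0(g)/s_T(g))^\gamma\big]\le q_0 .$$

Condition (H1) is what a covariance update with memory provides. Condition (H2) is a uniform version of the usual requirement of growth on linear functions. Nothing beyond (H1) is assumed about the response to nonlinear rankings.

A simple example is the ES analyzed in [6, 17], with unit learning rate for the mean. There $\Sigma_k=\sigma_k^2I$ and $\sigma_{k+1}=\sigma_k\exp((\|\zeta_k\|^2/n-1)/(2d))$, where $\zeta_k$ is a fixed multiple of $\Delta_k/\sigma_k$. It clearly satisfies (H1). If $\log\sigma_k$ has positive drift on linear functions, as assumed there, then (H2) holds with $T=1$ and $\gamma$ small.

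## 3 A Class of Unimodal Functions

We first say what it means for the level curves of a function on the plane to be straight.

**Definition 3.1** *Let $g_1,g_2\in\mathbb R^2$ be linearly independent, $\|z\|_*=\max_i|g_i^\top z|$, and $U=\{y:\|y-\bar x\|_*\le r_0\}$. We call $f$ $(r_0,K)$-straight at $\bar x$ in the frame $(g_1,g_2)$ if, on $U$, it is a strictly increasing function of a smooth function $G$ with $\nabla G\neq0$ and*
$$|G(y)-G(x)-\nabla G(x)^\top(y-x)|\le K\|y-x\|_*\,|\nabla G(x)^\top(y-x)|,\qquad x,y\in U.\tag{2}$$

Let $r>0$, and let $N_j\ge10$, $j\in\mathbb Z$, be integers with $N_{2i}=N_{2i+1}$. Each *level* $j$ has two systems of linear coordinates, $\xi^j$ and $X^j$, defined by
$$\xi^0=x,\qquad X^j=(N_j^2\xi_1^j,\;N_j\xi_2^j)=r\,(\xi_2^{j+1},\;\xi_1^{j+1}).\tag{3}$$
Each of these coordinates is a positive multiple of $x_1$ or $x_2$. Let $B_j=\{\|\xi^j\|_\infty\le1\}$. When the level is fixed we omit $j$ and put
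$$u=X_1-X_2^2,\qquad v=X_2 .$$
The gorge of level $j$ will follow the parabola $u=0$.

**Proposition 3.1** *There are constants $r\in(0,\frac18]$, $r_0\in(0,\frac14]$, $K$, and $K_M$ for $M\ge10$, and a $1$-Lipschitz function $\pi$ with $\pi(0)=0$, with the following property. For every sequence $(N_j)$ as above there is $f:\mathbb R^2\to[0,\infty)$, smooth away from the origin and with $f(0)=0$, such that at each level $j$:*

**(P1)** *On $2B_j\cap\{|u|\ge2\text{ or }v\ge1\}$, $f$ is a strictly increasing function of $v$.*

**(P2)** *Let $Z_j$ be the set of points of $B_j$ where $|u|\ge3$, or $v\ge2$, or $|v-\pi(u)-i|\le r_0$ for some integer $i\le-10$. At every $\bar x\in Z_j$, $f$ is $(r_0,K)$-straight in the frame $(\nabla u(\bar x),\nabla v)$.*

**(P3)** *If $N_j,\dots,N_{j+3}\le M$ and $x\in B_j\setminus B_{j+1}$, then*
$$f(x)\ge\frac{\|x\|^2}{K_M},\qquad\|\nabla f(x)\|\ge\frac{\|x\|}{K_M},\qquad\|D^df(x)\|\le K_M\|x\|^{2-d}\quad(0\le d\le M).$$

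**Proof.** *Step 1: a gorge with a gate.* Fix a smooth even function $\beta$ with $\beta=1$ on $[0,\frac14]$, $\beta'<0$ on $(\frac14,1)$, and $\beta=0$ on $[1,\infty)$. On the $X$-plane put
$$H=1-2\beta,\qquad V=e^vH(u),\qquad\pi(u)=\int_0^{|u|}H(t)\,dt .$$
Since $H$ and $H'$ have no common zero, $V$ has no stationary point. Along the curve $\Gamma=\{v=\pi(u)\}$, the derivative of $V$ with respect to $|u|$ is $e^{v}(H^2+H')(|u|)>0$. So $\Gamma$ is transversal to the level curves of $V$ for $u\ne0$.

At each point of $\Gamma$ draw the tangent line to the level curve of $V$. By the inverse function theorem, these lines foliate a neighborhood of the two compact arcs $\Gamma\cap\{\frac18\le|u|\le\frac32\}$. Let $V_1$ be the smooth function on this neighborhood that is constant on each line and equals $V$ on $\Gamma$. Then $V_1-V$ and its gradient vanish on $\Gamma$. Also $V_1=V$ near the ends of the arcs, since $V=\pm e^{X_2}$ there. For small $\varepsilon<\frac12$, define
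$$Q=\beta\big((v-\pi(u))/\varepsilon\big)\,(V_1-V)$$
for $\frac18\le|u|\le\frac32$, and $Q=0$ elsewhere. This function is smooth, with $C^1$ norm $O(\varepsilon)$. Fix $\varepsilon$ so that $G=V+Q$ has no stationary point.

The level curves of $G$ are straight in a neighborhood of all of $\Gamma$. Let $x,y$ be close to a point of the compact set $\Gamma\cap\{|u|\le3\}$, and let $y'$ be the orthogonal projection of $y$ on the level line through $x$. Then $G(y')=G(x)$, so the left side of (2) equals
$$|G(y)-G(y')-\nabla G(x)^\top(y-y')|=O(\|y-x\|\,\|y-y'\|).$$
Since $\|y-y'\|=|\nabla G(x)^\top(y-x)|/\|\nabla G(x)\|$, compactness gives $r_0$ and $K$ such that $G$ is $(r_0,K)$-straight, in the frame $(\nabla u,\nabla v)$, wherever $|u|\le3$ and $|v-\pi(u)|\le r_0$. We take $r_0\le\frac14$ so small that $|v-\pi(u)|<\frac12$ on the corresponding sets $U$.

The map $(u,v)\mapsto(u,v+i)$ is affine in $X$. It preserves these frames and multiplies $V$ by $e^i$. Hence the corrections $Q_i(u,v)=e^iQ(u,v-i)$, $i\in\mathbb Z$, which have disjoint supports, produce gates with the same $r_0$ and $K$.

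*Step 2: a basin.* Let $\varphi$ be smooth with compact support and $\varphi(t)=t^2$ on $[-3,3]$. Put $w=\xi_1-\varphi(\xi_2)$ and
$$G_0(\xi)=W_0(\xi_2)+W_1(w)+W_2(\xi_2)\frac{w^2}{1+w^2},$$
where the $W_i$ are smooth and chosen as follows.

- $W_0(t)=t$ on $[-3,3]$, and $W_0'(t)$ has the sign of $t+4$.
- $W_1$ is even, vanishes on $[0,12]$, and has $W_1'>0$ on $(12,\infty)$.
- $W_2$ vanishes on $[-3,3]$ and is positive elsewhere.
- For large $|t|$, $W_0(t)=W_1(t)=t^2$ and $W_2(t)=1$.

Then $w\,\partial_wG_0\ge0$. For $w\ne0$, equality holds only on $\Pi=\{|w|\le12,\ |\xi_2|\le3\}\supset[-3,3]^2$, where $G_0=\xi_2$. Moreover, $\xi^\top\nabla G_0=2\|\xi\|^2+O(1+\|\xi\|)$.

*Step 3: cutting the gorge into the basin.* Let $N\ge10$. Use $u=N^2w$ and $v=N\xi_2$ as global coordinates; for $|\xi_2|\le3$ they agree with the earlier ones. Let $P(v)=\exp(NW_0(v/N))$, and choose a smooth function $A\le P$ such that:

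- $A=P$ for $v\le-5N$ and for $v\ge1$;
- $A(v)=-e^v$ on $[-3N,-1]$;
- $vA'(v)>0$ for $v\neq0$;
- the restriction of $A$ to $[-1,1]$ does not depend on $N$.

This is possible because $P$ is positive and decreases up to $-4N$, so $A$ can be made negative before that point. With $\eta(t)=\exp(-1/(1-t^2))$ for $|t|<1$ and $\eta=0$ otherwise, define
$$G_N=e^{NG_0}-\beta(u)\,(P-A)(v)-\eta(u)\eta(v)+\sum_{i=-2N}^{-10}Q_i .$$

We claim that the origin is the only stationary point of $G_N$. Near the supports of the $Q_i$ the first three terms add up to $V$, so by Step 1 the last sum may be ignored. On $u=0$ the function equals $A(v)-\eta(0)\eta(v)$, whose derivative vanishes only at $v=0$.

For $u\neq0$, each of the three terms is nondecreasing in $|u|$. At a stationary point all three $u$-derivatives therefore vanish, and the point lies in $\Pi$. If $|u|\ge1$, then $\partial_vG_N=e^v$. If $0<|u|<1$, then $\eta(v)=\eta'(v)=0$, and there are two cases. Either $(P-A)(v)=0$, so that $(P-A)'(v)=0$ and $\partial_vG_N=e^v$. Or $\beta(u)=1$, and $\partial_vG_N=A'(v)\neq0$. The claim follows.

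Near $X=0$, $G_N=A(v)-\eta(u)\eta(v)$ is a fixed function of $X$ with a negative, nondegenerate minimum. We can thus choose the following constants, in this order and independently of $N$:

- $r_1\le\frac12$ such that $G_N$ is negative and has positive radial derivative for $0<\|X\|\le r_1$;
- $a_*$ with $G_N(0)<a_*<\min_{\|X\|=r_1}G_N$;
- $r_2\ge5$ such that $G_N=e^{NG_0}$ and $\xi^\top\nabla G_0>0$ for $\|\xi\|\ge r_2$;
- $b_*>\max_{\|\xi\|\le r_2}G_0$, and $r_3>r_2$ such that $G_0>b_*$ for $\|\xi\|\ge r_3$;
- $r\le\frac18$ such that $G_N<a_*$ for $\|X\|\le rr_3$. In particular $rr_3<r_1$.

Since $G_N$ has no other stationary point, $a_*<G_N<e^{Nb_*}$ on the *core* $\{\|X\|\ge r_1,\ \|\xi\|\le r_2\}$.

*Step 4: nesting.* Let $\psi_N=h_1(G_N)+h_2(\|X\|)$, where $h_1$ and $h_2$ are smooth and increase from $0$ to $\frac12$. We require $h_1'>0$ exactly on $(a_*,e^{Nb_*})$ and $h_2'>0$ exactly on $(rr_2,r_1)$. Thus $\psi_N=0$ for $\|X\|\le rr_2$ and $\psi_N=1$ for $\|\xi\|\ge r_3$. With $c_j=\log(N_j^3/r^2)$, define, for $x\neq0$,
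$$\log f=\sum_{j<0}c_j\psi_{N_j}(\xi^j)+\sum_{j\ge0}c_j\big(\psi_{N_j}(\xi^j)-1\big).$$
The sums are locally finite, because $\|\xi^{j+1}\|\ge(N_j/r)\|\xi^j\|\ge80\|\xi^j\|$.

Each $x\ne0$ lies in exactly one shell $\{\|\xi^j\|\le r_2<\|\xi^{j+1}\|\}$, and there only the terms $j$ and $j+1$ can vary. On the core of level $j$, $f$ is a function of $G_{N_j}$ with positive derivative. On the rest of the shell, $rr_2<\|X^j\|<r_1$. There all terms have nonnegative radial derivative, and $h_2(\|X^j\|)$ has a positive one. So $f$ has no stationary point away from the origin.

The set in (P1) lies in the core, and $G_N=e^v$ on it. This proves (P1). It also proves (P2) when $|u|\ge3$ or $v\ge2$, by taking $G=v$. The remaining case of (P2) is Step 1.

Finally, $\xi^{2i}=t_ix$ for scalars $t_i$ with $t_{i+1}/t_i=e^{c_{2i}}=e^{c_{2i+1}}$. On the shells $2i$ and $2i+1$, the function $t_i^2f$, written in the variable $\xi^{2i}$, therefore depends only on $N_{2i}$ and $N_{2i+2}$. It is smooth, positive, and free of stationary points on a compact annulus. Since $B_j\setminus B_{j+1}$ lies in the shells $j$ and $j+1$, (P3) follows. ■

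We use two instances of this construction.

**The functions $f_N$.** Take $N_j=N$ for all $j$. By (P3), $f_N$ is comparable to $\|x\|^2$, has a Lipschitz gradient on $\mathbb R^2$, and satisfies the PL inequality.

**The function $f_*$.** Let $N_j\to\infty$ as $|j|\to\infty$, so slowly that $N_j=O(\log\log|j|)$ and that the constant in (P3) is at most $|j|$ for large $|j|$. That constant is then at most $|\log\|x\||$. Put $f_*=\Psi\circ f$, where $\Psi$ is smooth with $\Psi'>0$ on $(0,\infty)$, $\Psi(t)=e^{-1/t}$ near $0$, and $\Psi(t)=t^{3/4}$ for large $t$. By (P3), $f_*$ is $C^\infty$ on $\mathbb R^2$ with bounded Hessian. Its only stationary point is its minimizer $0$, and both $f_*$ and $\|\nabla f_*\|$ tend to infinity with $\|x\|$. Algorithm 2.1 behaves identically on $f$ and $f_*$.

For $n>2$ we regard these as functions of the first two coordinates.

## 4 Non-Convergence

Fix an expansive ES and a function from Proposition 3.1. In this section $x_k$ and $y_k^i$ denote projections on the first two coordinates, and $\Sigma_k$ denotes the corresponding $2\times2$ block. Unless stated otherwise, constants depend only on $\lambda,a,T,\gamma,q_0$. In particular they do not depend on the state, the level, or $(N_j)$. The lemmas start at time $0$ from an arbitrary state, and are applied at stopping times by the strong Markov property.

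**Lemma 4.1** *For $g\ne0$ and $t>0$, $\ \mathbb P(|g^\top\Delta_k|\ge t\,s_k(g)\mid\mathcal F_k)\ge C^{-1}e^{-\lambda t^2}$.*

**Proof.** The event occurs if all $\lambda$ offspring satisfy $g^\top(y-x_k)\ge ts_k(g)$. ■

Put $R_k(g)=|g^\top x_k|+s_k(g)$. By (H1),
$$R_{k+1}(g)\ge b\,R_k(g),\qquad b=a/2.\tag{4}$$
A stretch of iterations starting at $l$ is *$L$-steady* if $R_k(e_i)\ge R_l(e_i)/L$ throughout, for both coordinate vectors $e_1,e_2$. A single step is $1/b$-steady, and the constants multiply when stretches are concatenated.

A run is *expanding until* a stopping time $\tau$ if, for all $l$ and all $g\ne0$,
$$\mathbb E\big[(s_l(g)/s_{l+T}(g))^\gamma\,1_{\{l+T<\tau\}}\mid\mathcal F_l\big]\le(1+q_0)/2 .$$
By (H2), a run on a linear function is expanding until any $\tau$. Iterating the inequality and using (H1), we obtain a constant $q<1$ with
$$\mathbb E\big[(s_l(g)/s_k(g))^\gamma\,1_{\{k<\tau\}}\mid\mathcal F_l\big]\le Cq^{k-l},\qquad k\ge l.\tag{5}$$

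**Lemma 4.2** *Let a run be expanding until $\tau$, and let $g\neq0$.*

1. *Almost surely on $\{\tau=\infty\}$, $s_k(g)\to\infty$.*
2. *For $t>0$, $\ \mathbb E\sum_{k<\tau}1_{\{s_k(g)\le t\}}\max_i|g^\top(y_{k+1}^i-x_k)|\le Ct$.*
3. *For some constant $L$, the stretch from $0$ to $\tau$ is $L$-steady with probability at least $7/8$.*

**Proof.** We omit $g$ from the notation. Summing (5) over $k$ gives the first claim.

For the second, apply (5) from the first time before $\tau$ at which $s_k\in(h/2,h]$. By Markov's inequality, the expected number of such times is at most $C$. Each contributes at most $\lambda h$ in conditional expectation. Now sum over $h=t,t/2,t/4,\dots$

For the third, let $\varepsilon\le\frac14$, and let $l$ be the first time with $s_l\ge\varepsilon R_0$. If $l>0$, then $|g^\top x_0|\ge\frac34R_0$. In that case, by the second claim, $|g^\top x_k|\ge R_0/2$ for all $k\le\min\{l,\tau\}$, except with probability $C\varepsilon$. By (5), $s_k\ge\varepsilon s_l\ge\varepsilon^2R_0$ for all $l\le k<\tau$, except with probability $C\varepsilon^\gamma$. The last step is covered by (4). Take $g=e_1,e_2$ and $\varepsilon$ small. ■

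Where the level curves are straight, every small Gaussian grows, whatever its shape.

**Lemma 4.3** *Let $f$ be $(r_0,K)$-straight at $x_0$ in a frame $(g_1,g_2)$. There are constants $\delta\in(0,1]$ and $L$ such that, with probability at least $1/2$, an $L$-steady stretch leads to a state with $x_k\in U$ and $\max_is_k(g_i)\ge\delta$.*

**Proof.** Let $\tau$ be the first $k$ with $\max_is_k(g_i)\ge\delta$ or $\|x_k-x_0\|_*>r_0/2$. We show that the run is expanding until $\tau$ if $\delta$ is small.

Let $l<\tau$, $g=\nabla G(x_l)$, and $l\le k<\min\{l+T,\tau\}$. By (H1), $|h^\top(x_k-x_l)|\le Ta^{-T}s_k(h)$ for every vector $h$. Outside an event whose conditional probability tends to $0$ with $\delta$, all offspring $y$ of iteration $k$ satisfy
$$|h^\top(y-x_k)|\le\delta^{-1/4}s_k(h),\qquad h\in\{g,g_1,g_2\}.$$
For small $\delta$ they then lie in $U$, and (2) gives
$$|G(y)-G(x_l)-g^\top(y-x_l)|\le4K\delta^{1/2}s_k(g).\tag{6}$$
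For two offspring $y,y'$, the variable $g^\top(y-y')/s_k(g)$ is $\mathcal N(0,2)$. Hence the rankings by $f$ and by $g^\top y$ differ with conditional probability at most $\varepsilon(\delta)$, where $\varepsilon(\delta)\to0$ as $\delta\to0$.

From time $l$ on, couple the run with the run on $y\mapsto g^\top y$ that uses the same samples. The two agree until the rankings differ. By (H1) and (H2), the expectation in the definition of an expanding run is at most $q_0+a^{-T}T\varepsilon(\delta)$. This is at most $(1+q_0)/2$ for small $\delta$.

By Lemma 4.2, $\tau<\infty$ almost surely and $\mathbb E\|x_\tau-x_0\|_*\le C\delta$. For small $\delta$, with probability at least $1/2$, the stretch is steady and $\|x_\tau-x_0\|_*\le r_0/2$. The latter forces $\max_is_\tau(g_i)\ge\delta$. ■

At level $j$ we measure the sampling distribution against the basin and against the gorge. With $e=\nabla v$ and $g_k=\nabla u(x_k)$, set
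$$\ell_k^j=\max_is_k(\nabla\xi_i^j),\qquad S_k=S_k^j=\max\{s_k(g_k),\,s_k(e)^2\}.$$
Write $v_k=v(x_k)$. Since $g_l=g_k+2(v_k-v_l)e$,
$$s_k(g_l)\le S_k\big(1+2|v_k-v_l|/s_k(e)\big).\tag{7}$$
Together with (H1), this yields
$$\max\{|g_k^\top\Delta_k|,\,(e^\top\Delta_k)^2\}\le3S_{k+1}/a^2.\tag{8}$$
The triangle inequality also shows that, for $\delta\le1$ and any $\bar x$ with $|v(\bar x)-v_k|\le\frac14$,
$$\max\{s_k(\nabla u(\bar x)),\,s_k(e)\}\ge\delta\quad\Longrightarrow\quad S_k\ge\delta^2/2.\tag{9}$$

The next lemma says that a distribution comparable to the gorge may grow to the size of the basin, however long the gorge is.

**Lemma 4.4** *For each $\delta>0$ there are positive constants $p,L,\delta'$, depending on $\delta$, with the following property. If $x_0\in B_j$ and $S_0^j\ge\delta$, then with probability at least $p$ an $L$-steady stretch leads to a state with $x_k\in2B_j$ and $\ell_k^j\ge\delta'$.*

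**Proof.** Suppose first that $x_0\in\frac32B_j$ and $S_0\ge M$, with $M$ large. Consider the run on the linear function $v$ with the same samples. For this run, (H1) gives
$$D_k:=\frac{|v_k-v_0|}{s_k(e)}\le\frac1a\sum_{i=1}^k\frac{s_i(e)}{s_k(e)},$$
so $\mathbb E D_k^\gamma\le C$ by (5). By (7), one of the following holds for all $k$, according to which term defines $S_0$:
$$\frac{S_0}{S_k}\le(1+2D_k)\frac{s_0(g_0)}{s_k(g_0)}\qquad\text{or}\qquad\frac{S_0}{S_k}\le\Big(\frac{s_0(e)}{s_k(e)}\Big)^2 .$$
In both cases $\mathbb E(S_0/S_k)^{\gamma/2}\le Cq^{k/2}$, by (5) and the Cauchy–Schwarz inequality.

The Carbery–Wright inequality [2] states that a nonzero polynomial $Y$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|Y|\le t)\le C(t/\|Y\|_{L^2})^{1/2}$, with $C$ absolute. Given $\mathcal F_k$, the value of $u$ at an offspring is such a polynomial, with variance $s_k(g_k)^2+2s_k(e)^4\ge S_k^2$. The probability that some offspring of the linear run ever has $|u|<2$ is therefore at most
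$$C\sum_k\mathbb E\min\{1,S_k^{-1/2}\}\le C\sum_k\mathbb E S_k^{-\gamma/2}\le CM^{-\gamma/2}.$$
Fix $M$ so that this is at most $1/8$.

Let $\tau$ be the first time with $\ell_k^j\ge\delta'$ in the linear run, and apply Lemma 4.2. The time $\tau$ is finite. If $\delta'$ is small, all means and offspring up to $\tau$ lie in $2B_j$, except with probability $1/8$. The stretch is steady, except with probability $1/8$. Outside the three exceptional events, (P1) shows that the run on $f$ coincides with the linear run up to $\tau$. So the conclusion holds with probability at least $5/8$.

Now let $x_0\in B_j$ and $S_0\ge\delta$. By Lemma 4.1 and (8), $S_1\ge M$ with probability at least $2p_1$, for some $p_1>0$ that does not depend on $\delta'$. Take $\delta'\le p_1/(4\lambda)$. If $\ell_0^j\ge\delta'$ there is nothing to prove. Otherwise $x_1\in\frac32B_j$ except with probability $4\lambda\delta'\le p_1$. Hence the first case applies at time $1$ with probability at least $p_1$. ■

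We say that the state is *inside* $B_j$ if $R_k(\nabla\xi_i^j)\le1$ for $i=1,2$.

**Lemma 4.5** *There is a constant $N_*\ge1/b$ with the following property. If $N_j\ge N_*$ and the initial state is not inside $B_j$, then the probability of getting inside $B_{j+1}$ before $\ell_k^{j-1}$ exceeds $1$ is at most $1/8$.*

**Proof.** Work at level $j$ and let $\rho_k=\max\{R_k(\nabla X_1)^{1/2},R_k(\nabla X_2)\}$. The state is inside $B_j$ exactly when $\rho_k\le N_j$, and $\rho_k\le1$ when it is inside $B_{j+1}$.

The change of $u$ in one step is $g_k^\top\Delta_k-(e^\top\Delta_k)^2$. By (8), we can fix $\delta_0\le1$ so that $v-\pi(u)$ changes by at most $r_0$ from $x_k$ to $x_{k+1}$ whenever $S_{k+1}<\delta_0$. Call a time $k$ *exposed* if $\rho_k\le N_j/2$ and either $S_k\ge\delta_0$ or $x_k\in Z_j$.

*Claim 1. There are constants $p>0$ and $L\ge1$ such that, from an exposed time, an $L$-steady stretch leads to $\ell^{j-1}>1$ with probability at least $p$.*

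If $x_k\in Z_j$, then (P2), Lemma 4.3, and (9) lead to a state with mean in $B_j$ and with $S^j$ bounded below. In the other case we are already at such a state. Lemma 4.4 then leads to a state with mean in $2B_j$ and with $\ell^j$ bounded below.

By (3), this mean lies in $B_{j-1}$ and has $|X_2^{j-1}|\le2r\le\frac14$. So (9), at level $j-1$ with $\bar x=0$, bounds $S^{j-1}$ below. A second use of Lemma 4.4 bounds $\ell^{j-1}$ below. One more step gives $\ell^{j-1}>1$, by Lemma 4.1 and (H1). Each of these four stages is steady and has probability bounded below, which proves the claim.

*Claim 2. Let $\Lambda=2/b^2$ and $20\le t\le N_j/(2\Lambda)$. Every descent of $\rho$ from above $\Lambda t$ to at most $t$ contains an exposed time with $t<\rho_k\le\Lambda t$.*

By (4), the descent contains times $k_1\le k_2$ with $t<\rho_k\le\Lambda t$ on $[k_1,k_2]$, $\rho_{k_1}\ge2t/b$, and $\rho_{k_2}\le t/b$. Suppose that none of the times in $[k_1,k_2]$ is exposed. At each of them $|u|<3$, $v<2$, and $S_k<1$. Hence
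$$R_k(\nabla X_1)\le(v^2+3)+(1+2|v|)\le(|v|+2)^2,$$
and so $|v|\le\rho_k\le|v|+2$. In particular $v<0$. Thus $v-\pi(u)$ moves from at most $5-2t/b$ to at least $-3-t/b$, in increments of at most $r_0$. It must come within $r_0$ of an integer $i\le-10$. At that time $x_k\in Z_j$, a contradiction.

To conclude, choose $J$ with $(1-p)^{J}\le1/8$, and put $t_h=N_j(\Lambda L)^{-h}/(2\Lambda)$ for $0\le h\le J$. Take $N_*$ so large that $t_J\ge20$. Let $\tau_h$ be the first exposed time with $t_h<\rho_k\le\Lambda t_h$. By Claim 2, a run that gets inside $B_{j+1}$ first passes through $\tau_0<\dots<\tau_J$.

Along an $L$-steady stretch from $\tau_h$ we have $\rho_k>t_h/L=\Lambda t_{h+1}$. So by Claim 1, with conditional probability at least $p$, $\ell^{j-1}$ exceeds $1$ before $\tau_{h+1}$. The probability in question is therefore at most $(1-p)^J$. ■

We can now prove the main result.

**Theorem 4.1** *Consider an expansive ES in dimension $n\ge2$, started from any state and run without a stopping criterion. Let the objective $f$ be either $f_*$, which does not depend on the ES, or the PL function $f_N$ with $N\ge N_*$. Then, almost surely, one of the following holds:*

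1. *$f(x_k)\to\infty$ and $\min_if(y_k^i)\to\infty$.*
2. *The covariance of the first two coordinates tends to zero, while all means and offspring generated stay a positive distance away from the minimizers.*

*In particular, almost surely, $f-\min f$ and $\|\nabla f\|$ are bounded away from zero over all $x_k$ and $y_k^i$ with $k\ge1$. On the event that the condition numbers of the $\Sigma_k$ stay bounded, the first alternative holds almost surely.*

**Proof.** Let $I_k$ be the smallest $j$ such that the state at time $k$ is not inside $B_j$. Call $j$ *good* if $N_j,N_{j+1}\ge N_*$. All but finitely many indices are good.

*Step 1: a supermartingale.* Suppose that $I_0=j$ is good, and wait until $I_k\notin\{j,j+1\}$. The new index is at most $j+2$, by (4) and $N_{j+1}\ge1/b$. It equals $j+2$ with probability at most $1/8$, by Lemma 4.5, because $\ell_k^{j-1}>1$ implies $I_k\le j-1$. Otherwise it is at most $j-1$, or the wait never ends.

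Sample $2^{I_k}$ at the successive times obtained in this way, with value $0$ once a wait never ends, and stop at the first index that is not good. Since $4/8+1/2\le1$, this is a nonnegative supermartingale. Starting it at each fixed time shows that
$$\mathbb P(I_k\to+\infty)=0.\tag{10}$$
Moreover, if all indices up to $j$ are good and $I_0\le j-h$ with $h\ge0$, the maximal inequality gives
$$\mathbb P\big(\sup_kI_k>j+1\big)\le2^{-h}.\tag{11}$$

*Step 2: the event $\Sigma_k\to0$.* Suppose that $\sup_kI_k=\infty$. By (10), for some good $j$ the run passes infinitely often from $I_k\le j$ to $I_k\ge j+2$, and eventually it does so with $\ell_k^{j-1}\le1$ throughout. By Lemma 4.5 this has probability zero. Hence $\sup_kI_k<\infty$, and $\liminf_k\|x_k\|>0$.

By (H1), $\Delta_k\to0$. Lemma 4.1 and the conditional Borel–Cantelli lemma then give $\sum_k\exp(-t/s_k(e_i)^2)<\infty$ for every $t>0$ and $i=1,2$. The Gaussian tail bound and the same Borel–Cantelli lemma give $\max_i\|y_{k+1}^i-x_k\|\to0$. Almost surely no generated point equals $0$, so the second alternative holds.

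*Step 3: the event $\Sigma_k\not\to0$.* By Lemma 4.1, (H1), and the conditional Borel–Cantelli lemma, $\Sigma_k$ is unbounded. Thus $\liminf_kI_k=-\infty$, and (11) gives $I_k\to-\infty$. We must still show that a fixed ball $\{\|x\|\le M\}$ receives only finitely many means and offspring.

Let $j$ be very negative and $I_k=j$. For one of the vectors $g=\nabla\xi_i^j$ we have $R_k(g)>1$, so $s=s_k(g)\ge\frac12$ or $|g^\top x_k|\ge\frac12$. On the ball, $|g^\top x|\le\varepsilon_j:=80^{-|j|}M\le\frac14$.

Given $\mathcal F_k$, each offspring, and each of the at most $\lambda!$ candidates for $x_{k+1}$, is Gaussian with center $x_k$. Its standard deviation along $g$ lies in $[s/\sqrt\lambda,s]$. The conditional probability that one of these points falls in the ball is thus at most
$$C\varepsilon_js^{-1}e^{-1/(32s^2)}\le C\varepsilon_je^{-1/(64s^2)}\le C\varepsilon_j\,\mathbb P(|g^\top\Delta_k|\ge t_0\mid\mathcal F_k),\tag{12}$$
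where $t_0=1/(8\sqrt\lambda)$ and the last step is Lemma 4.1.

Let $\bar N=\max\{N_{j-3},N_{j-2},N_{j-1}\}$, so that $\ell^{j-3}\ge(r/\bar N^2)^3\ell^j$. If $|g^\top\Delta_k|\ge t_0$, then $\ell_{k+1}^j\ge at_0$. By Lemma 4.1 and (H1), we then have $I_{k+2}\le j-3$ with probability at least $\exp(-C\bar N^{12})$. After that, by (11), the index $j$ never occurs again with probability at least $1/2$.

At most two times $k$ can have $I_k=j$ and $I_l\ne j$ for all $l\ge k+2$. Therefore
$$\mathbb E\sum_k1_{\{I_k=j\}}\,\mathbb P(|g^\top\Delta_k|\ge t_0\mid\mathcal F_k)\le4\exp(C\bar N^{12}).$$
Since $\bar N=O(\log\log|j|)$, the right side times $\varepsilon_j$ is summable as $j\to-\infty$. By (12), the ball is hit only finitely often, and the first alternative holds.

*Step 4: bounded condition numbers.* Fix $\varepsilon>0$. Let $\tau$ be the first time at which $\max_is_k(e_i)\ge\delta$, or $\|x_k\|<\varepsilon$, or the condition number of $\Sigma_k$ exceeds $1/\varepsilon$. Repeat the coupling in the proof of Lemma 4.3, with $G=f$ and the frame $(e_1,e_2)$.

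The gradient is Lipschitz, so the left side of (6) is $O(\delta^{-1/2}\|\Sigma_k\|)$. Also $s_k(g)\ge\sqrt\varepsilon\,\|g\|\,\|\Sigma_k\|^{1/2}$, and $\|g\|$ is bounded below. Hence (6) holds with a constant that depends on $f$ and $\varepsilon$. For small $\delta$ the run is then expanding until $\tau$, so $\tau<\infty$ almost surely from every state. This rules out the second alternative when the condition numbers are bounded. ■

Let us comment on the behavior at the minimizer. The function $f_*$ is flat there, and $f_N$ is only $C^{1,1}$. This is consistent with the local convergence theorem of [6], which assumes a positive definite Hessian.

These features matter only for failure with probability exactly one. Given an initial state and $\varepsilon>0$, the theorem provides a ball around $0$ in which nothing is sampled, with probability at least $1-\varepsilon$. Take a level $j$ so large that $\{G_N(\xi^j)\le0\}$ lies in this ball. The boundary of this set lies in the interior of the core. So on this set we may replace $f_N$ by a smooth function of $G_N(\xi^j)$ with positive derivative. The result is a $C^\infty$ PL function on the plane, with Lipschitz gradient and a nondegenerate minimizer, on which the ES fails with probability at least $1-\varepsilon$.

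## 5 Application to CMA-ES

### 5.1 CMA-ES

We consider CMA-ES as used in [4], following [8]. Here $\Sigma_k=\sigma_k^2C_k$, the weights $\omega^i>0$ are fixed, $\mu_f=1/\sum_i(\omega^i)^2$, and $\chi_n=\mathbb E\|\mathcal N(0,I)\|$. With $\zeta_k=\sqrt{\mu_f}\sum_i\omega^i\tilde z_k^i$, the updates are
$$\begin{aligned}
p_{k+1}&=(1-c)p_k+\kappa\zeta_k, &\sigma_{k+1}&=\sigma_k\exp\big(\tfrac cd(\|p_{k+1}\|/\chi_n-1)\big),\\
p_{k+1}^c&=(1-c_c)p_k^c+h_k\kappa_cC_k^{1/2}\zeta_k,\quad &C_{k+1}&=\alpha\,C_k^{1/2}(I+M_k)C_k^{1/2},
\end{aligned}$$
where
$$M_k=\alpha^{-1}\Big(c_1w_kw_k^\top+c_\mu\sum_i\omega^i\tilde z_k^i(\tilde z_k^i)^\top\Big),\qquad w_k=C_k^{-1/2}p_{k+1}^c .$$
We assume $c,c_c\in(0,1)$, $d,c_1,c_\mu>0$, and $\alpha=1-c_1-c_\mu>0$. Also $\kappa^2=c(2-c)$ and $\kappa_c^2=c_c(2-c_c)$. The rule for $h_k\in\{0,1\}$ plays no role.

The default parameters are $\lambda=4+\lfloor3\log n\rfloor$, $\mu=\lfloor\lambda/2\rfloor$, $\omega^i\propto\log\frac{\lambda+1}{2i}$, and
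$$c=\frac{\mu_f+2}{n+\mu_f+5},\qquad d=1+c+2\max\Big\{0,\sqrt{\tfrac{\mu_f-1}{n+1}}-1\Big\},\qquad c_c=\frac{4+\mu_f/n}{n+4+2\mu_f/n},$$
$$c_1=\frac2{(n+1.3)^2+\mu_f},\qquad c_\mu=\min\Big\{1-c_1,\;\frac{2(\mu_f-2+1/\mu_f)}{(n+2)^2+\mu_f}\Big\}.$$

### 5.2 The Result

Let $Y_1\ge\dots\ge Y_\lambda$ be the order statistics of $\lambda$ independent standard normal variables, and let $m=\sqrt{\mu_f}\sum_i\omega^i\,\mathbb EY_i$.

**Theorem 5.1** *CMA-ES is expansive, so that Theorem 4.1 applies to it, in each of the following cases:*

**(a)** *$n=2$, with default parameters.*

**(b)** *$n$ is sufficiently large, with default parameters.*

**(c)** *$n\ge2$, $\kappa m>c\chi_n$, and $c_1+c_\mu$ is sufficiently small given the other parameters.*

**Proof.** By Jensen's inequality, $\Sigma_{k+1}\succeq e^{-2c/d}(\alpha\Sigma_k+c_\mu\Delta_k\Delta_k^\top)$. This gives (H1). We now prove (H2), for a linear objective with gradient $\bar g$.

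*Reduction to the path length.* Let $\bar p_k=p_k-(1-c)^kp_0$, which has uniformly bounded second moments, and put
$$\mathcal A_T=\frac1T\sum_{k=1}^T\mathbb E\|\bar p_k\|,\qquad\chi_*=\chi_n\Big(1+\frac{d}{2c}\log\frac1\alpha\Big).$$
It suffices to show that $\mathcal A_T$ exceeds $\chi_*$ by a fixed margin for all large $T$, uniformly in $\theta_0$ and $\bar g$.

Indeed, $C_T\succeq\alpha^TC_0$ gives $s_T(g)\ge e^Ws_0(g)$, where $W=\frac{c}{d\chi_n}\sum_{k=1}^T(\|p_k\|-\chi_*)$. Let $T$ be large. If $\|p_0\|\le T^2$, then $\sum_k\|p_k\|\ge\sum_{k\ge\sqrt T}\|\bar p_k\|-1$. Otherwise $\sum_k\|p_k\|\ge(1-c)T^2-\|\bar p_1\|$.

In both cases, for a fixed large $T$, $W$ dominates a variable with mean at least $1$, whose second moment and negative part are bounded uniformly. Hence $\mathbb Ee^{-\gamma W}\le1-\gamma+O(\gamma^2)$, which is (H2) for small $\gamma$.

*A lower bound for the path length.* Let $\nu_k=-C_k^{1/2}\bar g/\|C_k^{1/2}\bar g\|$. Given $\mathcal F_k$, the $\tilde z_k^i$ are distributed as $Y_i\nu_k+\eta^i$, where the $\eta^i$ are independent standard Gaussians on $\nu_k^\perp$, independent of the $Y_i$. Thus
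$$\kappa m=\mathbb E\,\nu_k^\top\big(\bar p_{k+1}-(1-c)\bar p_k\big).$$
Summation by parts gives
$$\kappa m\le\frac1T\sum_{k<T}\mathbb E\big[\Gamma_k\|\bar p_{k+1}\|\big]+O(1/T),\tag{13}$$
where
$$\Gamma_k=\|\nu_k-(1-c)\nu_{k+1}\|=\big(c^2+(1-c)\|\nu_{k+1}-\nu_k\|^2\big)^{1/2}.$$

*The rotation of $\nu_k$.* Put $D=C_k^{1/2}M_kC_k^{1/2}$, $A(t)=(C_k+tD)^{1/2}$, and $M(t)=A^{-1}DA^{-1}$ for $t\in[0,1]$. The eigenvalues of $M(t)$ are $\varepsilon_i/(1+t\varepsilon_i)$, where the $\varepsilon_i\ge0$ are those of $M_k$. In an eigenbasis of $A$, with eigenvalues $a_i$, the equation $A'A+AA'=D$ gives
$$(A'A^{-1})_{ij}=\frac{a_i}{a_i+a_j}M_{ij}=\tfrac12M_{ij}+\Omega_{ij},$$
with $\Omega$ antisymmetric and $|\Omega_{ij}|\le\frac12|M_{ij}|$.

Off-diagonal entries of a positive semidefinite matrix $M$ are at most $\|M\|/2$ in absolute value, in any orthonormal basis. So the unit vector $A\bar g/\|A\bar g\|$ moves with speed at most $\|M\|/4+\|\Omega\|$. This is at most $\frac34\|M\|_F$ in general, and at most $\frac12\|M\|$ if $n=2$. Integrating, and using $\log(1+t^2)\le\sqrt{2/3}\,t$ for $t\ge0$, we get
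$$\|\nu_{k+1}-\nu_k\|\le\tfrac34\|M_k\|_F,\qquad\|\nu_{k+1}-\nu_k\|^2\le\tfrac16\operatorname{tr}M_k\quad\text{if }n=2.\tag{14}$$

Finally, $w_k=\hat w_k+h_k\kappa_c\zeta_k$, where $\hat w_k=(1-c_c)C_k^{-1/2}p_k^c$ is $\mathcal F_k$-measurable. For $k\ge1$ we have $C_k\succeq c_1p_k^c(p_k^c)^\top$ and $C_k\succeq\alpha C_{k-1}$. Hence
$$\|\hat w_k\|\le\min\big\{(1-c_c)/\sqrt{c_1},\ \varrho\|w_{k-1}\|\big\},\qquad\varrho=(1-c_c)/\sqrt\alpha.\tag{15}$$

*Case (a).* Here $\lambda=6$, and to four decimals
$$\omega=(0.6370,\,0.2846,\,0.0784),\quad\mu_f=2.0286,\quad c=0.4462,\quad d=1.4462,$$
$$c_c=0.6246,\quad c_1=0.1548,\quad c_\mu=0.0579 .$$
The means of $Y_1,Y_2,Y_3$ are $1.2672$, $0.6418$, $0.2015$ [9]. Hence $m\approx1.432$, $\kappa m>1.19$, and $\chi_*<1.74$. By (14) and (15), for $k\ge1$,
$$\Gamma_k\le\bar\Gamma_k:=\Big(c^2+\frac{1-c}{6\alpha}\Big[\big(1-c_c+\sqrt{c_1}\,\kappa_c\|\zeta_k\|\big)^2+c_\mu\sum_i\omega^i\|\tilde z_k^i\|^2\Big]\Big)^{1/2}.$$

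We use the fact that an $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$ [1]. Sorting is $1$-Lipschitz. So the family $(\tilde z_k^i)$ and the vector $\zeta_k$ are $1$-Lipschitz functions of the unsorted normal variables and the $\eta^i$. This gives
$$\mathbb E\|\zeta_k\|^2\le m^2+2<4.06,\qquad\mathbb E\sum_i\omega^i\|\tilde z_k^i\|^2\le2+\sum_i\omega^i(\mathbb EY_i)^2<3.15,$$
also conditionally on $\mathcal F_k$. Therefore $\mathbb E[\bar\Gamma_k\mid\mathcal F_k]<0.605$.

The Lipschitz constant of $\bar\Gamma_k$ is at most $\big(\frac{1-c}{6\alpha}(c_1\kappa_c^2+c_\mu\omega^1)\big)^{1/2}<0.142$. That of $\|\bar p_{k+1}\|$ is at most $\kappa<0.833$. Their conditional covariance is thus less than $0.12$. Now (13) gives
$$1.19\le0.605\,\mathcal A_T+0.12+O(1/T),$$
so $\mathcal A_T>1.76>\chi_*$ for large $T$.

*Case (b).* As $n\to\infty$ we have $\mu_f\sim\lambda/4\to\infty$, and
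$$c\sim\mu_f/n,\quad c_1\sim2/n^2,\quad c_\mu\sim2\mu_f/n^2,\quad\kappa_c^2\sim8/n,\quad1-\varrho\sim4/n,\quad\chi_*\sim\sqrt n .$$
Let $\vartheta=m^2/\mu_f$. Since the weights decrease, $\sqrt\vartheta\ge\mu^{-1}\sum_{i\le\mu}\mathbb EY_i\to\sqrt{2/\pi}$. By Cauchy–Schwarz and symmetry, $\vartheta\le\lambda/(2\mu_f)\to2$.

Put $U_k=(\|w_k\|^2+n)^{1/2}$, and let $\hat e$ be a unit vector along $\hat w_k$. By (15) and the concavity of the square root,
$$U_k\le\varrho U_{k-1}+(1-\varrho)\sqrt n+\kappa_c|\hat e^\top\zeta_k|+\frac{\kappa_c^2\|\zeta_k\|^2}{2\sqrt n}.$$
By Gaussian concentration [1], the last three terms are at most $\kappa_cm$ plus a variable of $L^4$ norm $O(n^{-1/2})$. Also, (15) bounds $U_1$ in $L^4$ independently of $\theta_0$. For large $k$, it follows that $\|w_k\|$ is at most $(1+o(1))\,m\sqrt{n/2}$ plus a variable of $L^4$ norm $O(\sqrt n)$.

The Frobenius norm of $\sum_i\omega^i\tilde z_k^i(\tilde z_k^i)^\top$ is $O(n/\sqrt{\mu_f})$ in $L^2$, because the $\eta^i$ are independent and $\lambda=O(\log n)$. Hence $\|M_k\|_F\le c\vartheta+o(c)$ and, by (14),
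$$\Gamma_k\le c\,(1+9\vartheta^2/16)^{1/2}+o(c),$$
with errors measured in $L^2$. Moreover, $\|\bar p_k\|_{L^2}\le\kappa m/c+\sqrt n$, and $\kappa m/c\sim\sqrt{2\vartheta n}$. So (13) gives, for large $T$,
$$\frac{\mathcal A_T^2}{n}\ge\frac{2\vartheta}{1+9\vartheta^2/16}-o(1).$$
The fraction exceeds $1.03$ for $\vartheta\in[2/\pi,2]$, which settles this case.

*Case (c).* As $c_1+c_\mu\to0$, $\varrho$ stays below $1$, and (15) gives $\mathbb E\|M_k\|_F=O(c_1+c_\mu)$ for large $k$. By (14), the bounded variable $\Gamma_k$ then tends to $c$ in $L^2$. So (13) gives $\mathcal A_T\ge\kappa m/c-o(1)$ for large $T$, while $\chi_*\to\chi_n$. ■

## 6 Conclusions and Future Work

For a non-elitist, rank-based Gaussian ES with fixed population size, conditions (H1) and (H2) are incompatible with global convergence, even on smooth unimodal functions. No tuning or redesign of the adaptation rules within this class can help, since one function defeats them all. On the same function the $(1+1)$–ES converges [10]. A globally convergent method must therefore leave the class, for instance by comparing points across generations as the sufficient decrease tests of [4] do.

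The results have several limits. The constant $N_*$ given by the proof is enormous, so the theorem concerns guarantees and does not predict behavior on standard test sets. For $n>2$ the minimizers of our functions form a subspace. When condition numbers are unbounded, we do not determine which of the two modes of failure occurs. For the default CMA-ES we have not verified (H2) in intermediate dimensions, and negative weights are not covered.

It remains to find the least modification that restores global convergence. Our argument does not apply to populations that grow without bound, to infinitely many restarts, or to methods that compare generations only rarely, and these are natural candidates.
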